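# Counterfactual bounds in argmax models with unknown independent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed additive noise model of Yao, Verdonck and Raymaekers, a categorical variable is the argmax of $K$ scores with independent additive noise. They show that some counterfactual queries can be answered once the scores have been estimated, for instance under Gumbel or Gaussian noise. We study how far this extends when the noise densities are unknown and the scores are unrestricted. Suppose that changing the parents moves the distribution of the variable by $\varepsilon$ in total variation, and let $\rho$ be the probability that the outcome of a unit changes. We prove that independence alone gives $\rho\le4\sqrt\varepsilon$ for every $K$. Models with i.i.d. noise and of the order of $\varepsilon^{-1/2}$ levels attain this rate. For each pair of outcome distributions, we find the supremum of $\rho$ up to a universal factor. For independent log-concave noise and unrestricted $K$, the worst case lies between $\varepsilon(\log\frac1\varepsilon+1)$ and $\varepsilon(\log\frac1\varepsilon+9)$, and standard probit models approach the lower bound. As a consequence, we obtain the minimax sample size, up to constants, for detecting a binary cause that changes the outcome of a given small fraction of units.

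## 1 INTRODUCTION

An edge into a categorical variable has two natural strengths. One is the change that the cause produces in the distribution of the outcome. The other is the fraction of units whose outcome it changes. A policy may leave the shares of all occupations nearly the same and still move many people from one occupation to another. Data reveal the first strength, whereas counterfactual questions concern the second.

A structural equation links the two. Yao et al. [2025] model a categorical variable by
$$Y:=\underset{k\in\{1,\dots,K\}}{\arg\max}\,\big(f_k(\mathbf{PA})+N_k\big),\tag{1}$$
with independent noise variables whose laws may differ between levels. In their Appendix C, they suppose that the $f_k$ have been estimated, as in a logit or probit model, and list the counterfactual outcomes that remain possible.

However, when the $f_k$ are unrestricted, every choice of noise densities fits every positive outcome distribution [Norets and Takahashi, 2013]. The fitted scores therefore depend on an assumption that the data cannot check. We ask what remains without it. The table gives the worst probability $\rho$ of a changed outcome, over all $K$, when the distribution moves by at most $\varepsilon\in(0,1)$.

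| Noise | Worst-case $\rho$ | Source |
|---|---|---|
| i.i.d. Gumbel (logit) | $\Theta(\varepsilon)$ | known |
| i.i.d. Gaussian (probit), or independent log-concave | $\varepsilon\log(1/\varepsilon)+\Theta(\varepsilon)$ | Theorems 3 and 4 |
| i.i.d., or independent, with arbitrary densities | $\Theta(\sqrt\varepsilon)$ | Theorem 1, Proposition 1 |
| dependent | $1$ | ordinal regression |

**Related Work.** Oberst and Sontag [2019] proposed (1) with Gumbel noise for counterfactual inference, and Lorberbom et al. [2021] studied it as a coupling. For this noise, $\rho\le2\varepsilon/(1+\varepsilon)$ [Moulton and Jiang, 2018, Angel and Spinka, 2019]. This is the closest earlier result, and its proof uses a formula that is specific to the Gumbel law. Sinnott et al. [2026] show in experiments that mechanisms with equally good fit can differ considerably in counterfactual error. Tian and Pearl [2000] and Li and Pearl [2024] bound counterfactual probabilities without functional assumptions.

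In discrete choice, de Palma and Kilani [2011] give integral formulas for transition probabilities under a given noise law. Pakes and Porter [2024] use the fact that choices only move towards alternatives whose scores have gained more. This implies $\rho\le(K-1)\varepsilon$, even for dependent noise. We know of no earlier bound that is free of $K$ and uses only independence or log-concavity.

**Contributions.** For independent noise with densities and unrestricted scores, we:

- Prove $\rho\le4\sqrt\varepsilon$ and construct i.i.d. examples of the same order.
- Determine, for every pair of outcome distributions, the minimum of $\rho$ exactly and its supremum up to a universal factor.
- Find the worst case over all $K$ for log-concave noise, including its leading constant.
- Derive the minimax sample size, up to constants, for detecting an edge of small counterfactual strength from a binary cause.

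## 2 BACKGROUND

**Preliminaries.** An *argmax model* is an equation (1) in which $N_1,\dots,N_K$ are independent and have densities. Fix two values $x_1,x_2$ of the parents, and put
$$U_k=f_k(x_1)+N_k,\qquad \delta_k=f_k(x_2)-f_k(x_1).$$
The factual and counterfactual outcomes are
$$Y=\arg\max_kU_k,\qquad Y'=\arg\max_k(U_k+\delta_k).$$
Any independent $U_k$ with densities and any $\delta\in\mathbb R^K$ arise in this way. Let $p$ and $q$ be the laws of $Y$ and $Y'$, and define
$$\varepsilon=\tfrac12\sum_k|p_k-q_k|,\qquad \rho=P(Y\ne Y').$$
As for any coupling, $\rho\ge\varepsilon$. Logarithms are natural and $0\log(1/0)=0$.

**Cuts.** Number the levels so that $\delta_1\le\dots\le\delta_K$. If $Y=i$ and $Y'=j\ne i$, then almost surely $\delta_j>\delta_i$. Hence $Y\le Y'$, and
$$P(Y\le k<Y')=\sum_{i\le k}(p_i-q_i)\le\varepsilon\qquad(0\le k\le K).\tag{2}$$
Summing over $1\le k<K$ gives $\rho\le(K-1)\varepsilon$.

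For dependent noise this cannot be improved in general. Take $V$ uniform on $(\frac12,K-\frac12)$, $U_k=kV-k^2/2$ and $\delta_k=k$. This is an ordinal regression in which $Y$ is the integer nearest to $V$ and $Y'=Y+1$. It has $\varepsilon=1/(K-1)$ and $\rho=1$.

## 3 COUNTERFACTUALS IN THE ARGMAX MODEL

Independence rules out the last example. The resulting bound depends on how widely the outcome is spread over its levels.

**Definition 1.** *Let $m_k=\min(p_k,q_k)$, and let $t_r$ be the sum of all but the $r$ largest $m_k$. Set*
$$\Phi(p,q)=\min_{0\le r\le K}\big\{(r+1)\varepsilon+\sqrt{\varepsilon t_r}\big\}.$$

**Theorem 1.** *Every argmax model satisfies $\rho\le4\sqrt\varepsilon$ and $\rho\le4\Phi(p,q)$.*

The proof bounds the off-diagonal transition probabilities by a rank-one matrix whose entries sum to at most $4$. This makes moves between nearby levels rare, while (2) limits moves between distant levels. All proofs are in Appendix B.

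The second bound has the right order for every pair of distributions.

**Theorem 2.** *For any distributions $p,q$ on $\{1,\dots,K\}$, there are two argmax models with outcome laws $p$ and $q$, one with $\rho=\varepsilon$ and one with $\rho\ge\Phi(p,q)/39$.*

The second model passes a flow of order $\varepsilon$ along a chain of levels. Each level in the chain loses as much to the flow as it gains, so the chain leaves no trace in $p$ and $q$. The construction uses different noise laws for different levels, but the worst case does not require this.

**Proposition 1.** *For $K\ge2$ and $0<\varepsilon\le1/(32K^2)$, there is an argmax model with $K$ levels, i.i.d. noise, total variation $\varepsilon$ and $\rho=(K-1)\varepsilon$.*

For $\varepsilon\le1/128$, the choice $K=\lfloor(32\varepsilon)^{-1/2}\rfloor$ gives $\rho\ge\sqrt\varepsilon/17$.

**Remark 1.** *A logit model reproduces the two outcome laws of Proposition 1 exactly, and it reports $\rho\le2\varepsilon$. A perfectly fitting logit model can thus underestimate $\rho$ by a factor of order $\varepsilon^{-1/2}$. By Theorem 1, the factor is at most $4\varepsilon^{-1/2}$ whenever the truth is an argmax model.*

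### 3.1 Log-concave Noise

Gumbel, Gaussian, logistic, uniform and Laplace noise have log-concave densities, and hence log-concave distribution functions. This property gives a much stronger bound.

**Theorem 3.** *If every $N_k$ in an argmax model has a log-concave distribution function, then*
$$\rho\le\varepsilon\Big(\log\frac1\varepsilon+9\Big).$$

The logarithm and its coefficient are both necessary, even in the standard probit model.

**Theorem 4.** *Let $0<\varepsilon<1$ and $\eta>0$.*

1. *For some $K$, there is an argmax model with i.i.d. $\mathcal N(0,1)$ noise, total variation at most $\varepsilon$, and*
$$\rho\ge\varepsilon\Big(\log\frac1\varepsilon+1\Big)-\eta.$$
2. *For every $n\ge1$, there is an argmax model with $n+2$ levels, Gaussian noise with level-dependent variances, total variation at most $\varepsilon$, and*
$$\rho\ge\varepsilon+n\varepsilon(1-\varepsilon^{1/n})-\eta.$$

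Thus logit models are always within a factor of two of the least possible $\rho$, whereas probit models attain the log-concave worst case to leading order. With unequal variances, $\lceil\log(1/\varepsilon)\rceil+2$ levels already give the order $\varepsilon\log(1/\varepsilon)$.

## 4 LIMITS FOR LEARNING ALGORITHMS

The MERIT algorithm of Yao et al. [2025] prunes candidate parents of a categorical variable by testing for dependence. Our results determine how much data any procedure needs if it must keep every edge that matters to a fraction $\rho_0$ of the units.

Consider a binary cause and an outcome with $K\ge2$ levels. We observe $n$ independent outcomes at each value of the cause. A test is *$\rho_0$-reliable* for a class of models if, for each model in the class, it removes the edge with probability at least $2/3$ when $\delta=0$, and keeps it with probability at least $2/3$ when $\rho\ge\rho_0$. Write
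$$T(K,d)=\max\{K^{2/3}d^{-4/3},\,K^{1/2}d^{-2}\}.$$

**Corollary 1.** *There is a universal $c_0>0$ such that, for $0<\rho_0\le c_0$, the least $n$ that admits a $\rho_0$-reliable test for all argmax models with $K$ levels is*
$$\Theta\Big(T\big(K,\max\{\rho_0/K,\ \rho_0^2\}\big)\Big).$$
*For logit models it is $\Theta(T(K,\rho_0))$. The implied constants are universal.*

When $K$ is of order $1/\rho_0$, leaving the noise law unspecified raises the sample size from order $\rho_0^{-5/2}$ to order $\rho_0^{-9/2}$.

## 5 CONCLUSION

When the scores are unrestricted, independence of the noise does not constrain positive outcome distributions, but it does constrain counterfactuals. A change of $\varepsilon$ in distribution alters at most a fraction $4\sqrt\varepsilon$ of the outcomes, and at most $\varepsilon\log(1/\varepsilon)+9\varepsilon$ under log-concavity. Over all $K$, our examples show that neither the exponent in the first bound nor the leading term in the second can be improved.

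**Limitations:** We treat one structural equation and two parent values. Parametric restrictions on the scores may give more information. The gain over $(K-1)\varepsilon$ appears only when there are many levels, and we give no useful bound on $K$ in the first part of Theorem 4. The constants $4$, $39$ and $9$ are not optimized, and we do not know whether $9$ can be replaced by $1$.

# Supplementary Materials

## A PRELIMINARIES

The proofs use four published results.

1. The convolution of two log-concave functions is log-concave [Prékopa, 1973].
2. The maximum of $n$ independent standard Gaussians, minus $\sqrt{2\log n}$, tends to zero in probability [Gnedenko, 1943].
3. With i.i.d. Gumbel noise, $\rho\le2\varepsilon/(1+\varepsilon)$ [Moulton and Jiang, 2018, Angel and Spinka, 2019].
4. For $d>0$ below a universal constant, $\Theta(T(K,d))$ samples are necessary and sufficient to decide, with success probability $2/3$, whether two unknown distributions on $K$ points are equal or at total variation distance at least $d$ [Chan et al., 2014, Theorem 1].

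We write $F_k$ and $g_k$ for the distribution function and density of $U_k$, and $h_k=g_k/F_k$, with $h_k=0$ where $F_k=0$. For $\theta\in[0,1]$, let
$$F^\theta(z)=\prod_kF_k(z-\theta\delta_k)$$
be the distribution function of $\max_k(U_k+\theta\delta_k)$. In B.1 and B.4 the levels are numbered as in (2).

## B PROOFS

### B.1 Theorem 1

**Lemma 1.** *There are numbers $a_k,b_k\ge0$ such that $P(Y=i,Y'=j)\le a_ib_j$ for $i\ne j$, and, for every set $B$ of levels,*
$$\sum_{k\in B}a_k\le2\sqrt{p(B)},\qquad\sum_{k\in B}b_k\le2\sqrt{q(B)}.$$

*Proof.* Condition on $U_i=z$ and $U_j+\delta_j=z'$. Level $i$ beats $j$ before the change and loses to it afterwards exactly when $\delta_i<z'-z<\delta_j$. Therefore
$$P(Y=i,Y'=j)=\iint_{\delta_i<z'-z<\delta_j}g_i(z)\,g_j(z'-\delta_j)\prod_{k\ne i,j}F_k\big(\min(z,z'-\delta_k)\big)\,dz\,dz'.$$
On this region, $\min(z,z'-\delta_i)=z$ and $\min(z,z'-\delta_j)=z'-\delta_j$. The integrand thus equals, almost everywhere,
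$$h_i(z)\,h_j(z'-\delta_j)\prod_{k=1}^KF_k\big(\min(z,z'-\delta_k)\big).$$
The product is at most $F^0(z)$ and at most $F^1(z')$, so it is at most their geometric mean. This proves the first claim with
$$a_i=\int h_i(z)\sqrt{F^0(z)}\,dz,\qquad b_j=\int h_j(z'-\delta_j)\sqrt{F^1(z')}\,dz'.$$

Let $M=\max_kU_k$. The pair $(Y,M)$ has density $h_i(z)F^0(z)$, and $F^0(M)$ is uniform on $(0,1)$. Hence
$$\sum_{k\in B}a_k=\mathbb E\big[F^0(M)^{-1/2}\mathbf 1\{Y\in B\}\big]\le\int_0^{p(B)}s^{-1/2}ds=2\sqrt{p(B)}.$$
The same argument applies to the $b_k$. □

*Proof of Theorem 1.* If $\varepsilon=0$, then $\rho=0$ by (2). Otherwise fix a set $B$, and let $E$ be the event that $Y\ne Y'$ and both lie in $B$. We adapt the standard count of the edges of a graph with bounded cutwidth to show that
$$P(E)\le4\sqrt\varepsilon\,\big(p(B)q(B)\big)^{1/4}.\tag{3}$$

Put $a=\sum_{k\in B}a_k$ and $b=\sum_{k\in B}b_k$. If $ab=0$, then $P(E)=0$. Otherwise partition $[0,2)$ into half-open intervals as follows. For each $k\in B$ in increasing order, lay down an interval $J_k$ of length $b_k/b$ and then an interval $I_k$ of length $a_k/a$.

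On $E$, draw $V$ and $V'$ independently and uniformly from $I_Y$ and $J_{Y'}$. Then $V<V'$. By Lemma 1, the law of $(V,V')$ restricted to $E$ has density at most $ab$, and it is supported on $(\bigcup I_k)\times(\bigcup J_k)$.

If $t\in I_k$, then $V\le t\le V'$ implies $Y\le k<Y'$. If $t\in J_k$, it implies $Y\le k-1<Y'$. By (2), each fixed point is covered by $[V,V']$ with probability at most $\varepsilon$.

Now divide $[0,2)$ into $n$ equal pieces. The probability that $V$ and $V'$ lie in different pieces is at most $(n-1)\varepsilon$. Within one piece, the total lengths of the two kinds of intervals sum to $2/n$, so their product is at most $1/n^2$. Thus
$$P(E)\le(n-1)\varepsilon+ab/n.$$
Taking $n=\lceil\sqrt{ab/\varepsilon}\rceil$ gives $P(E)\le2\sqrt{ab\varepsilon}$, and Lemma 1 yields (3).

With $B=\{1,\dots,K\}$, we obtain $\rho\le4\sqrt\varepsilon$. Next let $B$ omit the $r$ levels with the largest $m_k$. By (2), moves into or out of any one level have probability at most $2\varepsilon$. Since $p(B),q(B)\le t_r+\varepsilon$,
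$$\rho\le2r\varepsilon+4\sqrt{\varepsilon(t_r+\varepsilon)}\le4\big((r+1)\varepsilon+\sqrt{\varepsilon t_r}\big).$$
Minimizing over $r$ completes the proof. □

### B.2 Theorem 2

We first describe a way of building argmax models. It is related to the consideration-set model of Manzini and Mariotti [2014], in which ranked alternatives are available independently.

Fix $\delta$. A *ticket* has an owner $k$, a height $z$ and a second height $z+\delta_k$. It is active with a prescribed probability, independently of all other tickets. A *tier* is a finite set of tickets. If one of them is active, the tier returns two levels: the owners of the active tickets of greatest height and of greatest second height. In our tiers both maxima are always unique.

Consider a finite list of tiers, the last of which has a ticket that is always active. Translate the tiers so that each lies above the next in both heights. Let $U_k$ be the greatest height of an active ticket owned by $k$, or a sufficiently low constant if there is none. Add a sufficiently small independent uniform perturbation to each $U_k$. The $U_k$ are then independent and have densities. Moreover, $(Y,Y')$ is the pair returned by the first tier with an active ticket.

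A *bundle* with owner law $\gamma$, height $z$ and probability $\pi$ has one ticket for each $k$ in the support of $\gamma$. That ticket has height $z-k\zeta$, for a sufficiently small $\zeta>0$, and is active with probability
$$\frac{\pi\gamma_k}{1-\pi\sum_{i<k}\gamma_i}.$$
The highest active ticket of the bundle then belongs to $k$ with probability $\pi\gamma_k$. So, in the first height, the bundle acts as one ticket with a random owner. If $\delta$ is constant on the support of $\gamma$, it does so in both heights, with the same owner.

*Proof of Theorem 2.* If $\varepsilon=0$, take $\delta=0$ and one bundle with law $p$ and probability $1$. Otherwise define the distributions
$$\alpha=(p-m)/\varepsilon,\qquad\beta=(q-m)/\varepsilon.$$
Choose a set $L$ with $p\ge q$ on $L$ and $p\le q$ outside $L$.

*The model with $\rho=\varepsilon$.* Let $\delta=0$ on $L$ and $\delta=2$ elsewhere. Start with $K$ one-ticket tiers. The $k$-th is owned by $k$, and its probability is chosen so that it is the first active one with probability $m_k$. The final tier is then reached with probability $\varepsilon$. It contains two bundles of probability $1$, one with law $\alpha$ at height $1$ and one with law $\beta$ at height $0$. The outcome laws are $m+\varepsilon\alpha=p$ and $m+\varepsilon\beta=q$, and $\rho=\varepsilon$.

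This model also proves the second claim if $\Gamma:=\Phi(p,q)/\varepsilon\le39$. Assume $\Gamma>39$, and let $n$ be the largest integer with $6.5n+1<\Gamma$. Then $n\ge5$ and $\Gamma\le6.5(n+5)$.

*Step 1: grouping the levels.* Let $r$ be the number of levels with $m_k\ge n\varepsilon$, and make each of them a group. Pack the other levels greedily into groups of $m$-mass in $[n\varepsilon,2n\varepsilon)$, separately inside and outside $L$. On each side, the mass left over is less than $n\varepsilon$.

If there were fewer than $6n$ groups, then $t_r\le2n\varepsilon(6n-r)$, and so
$$\Gamma\le r+1+\sqrt{2n(6n-r)}\le r+1+(6n-r)+\frac n2=6.5n+1.$$
This is a contradiction. Hence one side contains at least $3n$ groups. The claim is symmetric in $p$ and $q$, so we may assume that this side is $L$.

Let $G_1,\dots,G_n$ be the $n$ groups in $L$ of least $\alpha$-mass, and put $L_0=L\setminus\bigcup_lG_l$. Then $\alpha(L_0)\ge2/3$. Let $\alpha_0$ be $\alpha$ conditioned on $L_0$, so that $\alpha_1=3\alpha-2\alpha_0$ is a distribution. Let $\gamma_l$ be the normalized restriction of $m$ to $G_l$. Set
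$$\delta=-10\text{ on }L_0,\qquad\delta=l/n\text{ on }G_l,\qquad\delta=10\text{ outside }L.$$
Finally, put $\phi=\varepsilon/6$ and $c_l=l+\sqrt{12}$.

*Step 2: the last tier.* Tier $0$ consists of six bundles.

| Owner law | Probability | Height | Second height | Supplies $Y$ | Supplies $Y'$ |
|---|---|---|---|---|---|
| $\gamma_n$ | $1/3$ | $5$ | $6$ | $4/12$ | $3/12$ |
| $\alpha_0$ | $1/2$ | $4$ | $-6$ | $4/12$ | $0$ |
| $\gamma_1$ | $1/2$ | $3$ | $3+1/n$ | $2/12$ | $3/12$ |
| $\alpha_1$ | $1$ | $0$ | at most $1$ | $2/12$ | $0$ |
| $\beta$ | $1/4$ | $-3$ | $7$ | $0$ | $3/12$ |
| $\beta$ | $1$ | $-8$ | $2$ | $0$ | $3/12$ |

The last two columns are probabilities given that the tier is reached. Only in the fourth bundle can $\delta$ vary, and that bundle never supplies $Y'$.

If this tier is reached with probability $c_0^2\phi=12\phi$, its contributions to the laws of $Y$ and $Y'$ are
$$\varepsilon\alpha+2\phi\gamma_1+4\phi\gamma_n\qquad\text{and}\qquad\varepsilon\beta+3\phi\gamma_1+3\phi\gamma_n.$$
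It contributes at least $\varepsilon$ to $\rho$, because it always returns $Y\in L$ and returns $Y'\notin L$ half of the time.

*Step 3: the chain.* For $1\le l<n$, tier $l$ has a bundle with law $\gamma_l$ at height $1/(2n)$ and a bundle with law $\gamma_{l+1}$ at height $0$. Each has probability $1/c_l$. Their second heights are in the opposite order.

Suppose that tier $l$ is reached with probability $c_l^2\phi$. This probability splits into:

- $\phi$ for both bundles being active, which gives a move from $G_l$ to $G_{l+1}$;
- $c_{l-1}\phi$ for each bundle being active alone;
- $c_{l-1}^2\phi$ for neither being active.

List the tiers in the order $n-1,\dots,1,0$. If the first is reached with probability $c_{n-1}^2\phi$, then every tier $l$ is reached with probability $c_l^2\phi$. Their total contributions to the two laws are $\varepsilon\alpha+u$ and $\varepsilon\beta+u$, where
$$u=\phi\Big[2\gamma_1+3\gamma_n+\sum_{l=1}^n\gamma_l+\sum_{l=1}^{n-1}c_{l-1}(\gamma_l+\gamma_{l+1})\Big].$$

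*Step 4: matching $p$ and $q$.* The coefficient of each $\gamma_l$ in $u$ is at most $(2n+8)\phi\le n\varepsilon\le m(G_l)$. Hence $u\le m$. Since $2c_{l-1}+1=c_l^2-c_{l-1}^2$, the total mass of $u$ is $c_{n-1}^2\phi-\varepsilon$. That of $m-u$ is therefore $1-c_{n-1}^2\phi$.

Put $K$ one-ticket tiers at the front of the list. The $k$-th is owned by $k$ and is the first active one with probability $m_k-u_k$. Tier $n-1$ is now reached with the probability required in Step 3. The outcome laws are exactly $p$ and $q$, and
$$\rho\ge\varepsilon+(n-1)\phi=\frac{(n+5)\varepsilon}{6}\ge\frac{\Gamma\varepsilon}{39}.\qquad\square$$

### B.3 Proposition 1

*Proof.* Let $\tau=1/(2K)$ and $N_k=T_k+\tau V_k$, with all variables independent. Here $V_k$ is uniform on $[0,1]$, and $T_k$ takes the values $1$, $0$ and $-2K$ with probabilities $\tau$, $\tau(1-\tau)$ and $(1-\tau)^2$. Set
$$f_k(x_1)=-k,\qquad\delta_1=0,\qquad\delta_{k+1}-\delta_k=\tau d_k,$$
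with $d_k\in[0,1]$ to be chosen.

Since $0\le\tau V_k+\delta_k\le1/2$, both $Y$ and $Y'$ maximize the integer $T_k-k$. This maximizer is unique unless, for some $k<K$,
$$T_1=\dots=T_{k-1}=-2K,\qquad T_k=0,\qquad T_{k+1}=1.$$
This event has probability $(1-\tau)^{2k-1}\tau^2\ge1/(16K^2)$. On it, exactly the levels $k$ and $k+1$ are tied. The outcome then moves from $k$ to $k+1$ if and only if $0<V_k-V_{k+1}<d_k$.

The last condition has probability $d_k-d_k^2/2$, which ranges over $[0,1/2]$. We can therefore choose $d_k$ so that $P(Y=k,Y'=k+1)=\varepsilon$ for every $k<K$. No other moves occur, so $\rho=(K-1)\varepsilon$ and $p-q=(\varepsilon,0,\dots,0,-\varepsilon)$. □

### B.4 Theorem 3

Adding independent $\mathcal N(0,\sigma^2)$ variables to the noise preserves log-concavity of the distribution functions. As $\sigma\to0$, both $\rho$ and $\varepsilon$ converge, because ties have probability zero. We may thus assume that each $F_k$ is smooth with a positive density. Then $\Lambda_k=-\log F_k$ is convex and decreasing, and $h_k=-\Lambda_k'$ is nonincreasing.

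For $0<s<1$, define $z_s,z_s'$ by $F^0(z_s)=F^1(z_s')=s$. Let $\lambda_k^-(s)\le\lambda_k^+(s)$ be the two numbers $\Lambda_k(z_s)$ and $\Lambda_k(z_s'-\delta_k)$ in increasing order.

**Lemma 2.** *For $0<s<1$,*
$$\exp\Big(-\sum_k\lambda_k^-(s)\Big)\le s+\varepsilon,\qquad\sum_k\lambda_k^+(s)\le\log\frac{s+\varepsilon}{s^2}.$$

*Proof.* The two sums add up to $-2\log s$, so it suffices to prove the first inequality. Subtracting a constant from all $\delta_k$ changes neither $(Y,Y')$ nor the $\lambda_k^\pm$. We may therefore assume $z_s=z_s'=z$.

Let $I=\{k:\delta_k\le0\}$, and let $J$ be its complement. The identities $F^0(z)=F^1(z)=s$ give
$$\sum_{k\in I}(\lambda_k^+-\lambda_k^-)=\sum_{k\in J}(\lambda_k^+-\lambda_k^-)=-\log s-\sum_k\lambda_k^-=:d.$$
Put $W_k=\min(U_k,U_k+\delta_k)$. Then
$$P(\max_kW_k\le z)=\exp\Big(-\sum_k\lambda_k^-\Big)=se^d.$$
By log-concavity, $P(W_k+|\delta_k|\le y\mid W_k\le y)$ is nondecreasing in $y$. For $y\le z$ it is therefore at most $\exp(\lambda_k^--\lambda_k^+)$.

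Condition on $\max_kW_k=y\le z$ and on the level that attains this maximum. The other $W_k$ are then independent, each conditioned to be at most $y$.

- If the level is in $I$, then with probability at least $1-e^{-d}$ some $j\in J$ has $U_j+\delta_j>y$.
- If the level is in $J$, then with probability at least $1-e^{-d}$ some $i\in I$ has $U_i>y$.

In both cases, all $U_j$ with $j\in J$ and all $U_i+\delta_i$ with $i\in I$ are at most $y$. So each of the two events forces $Y\in I$ and $Y'\in J$ almost surely. By (2),
$$\varepsilon\ge se^d(1-e^{-d})=se^d-s.\qquad\square$$

For $h\in[0,\infty)^K$, define
$$R(h)=\sum_{i<j}h_ih_j(\delta_j-\delta_i),\qquad R_k(h)=\sum_{i\le k<j}h_ih_j(\delta_j-\delta_i),$$
and put $\bar R_k=(R_{k-1}+R_k)/2$. The next inequality gives the leading constant in Theorem 3.

**Lemma 3.** *If $0\le h\le\tilde h$ coordinatewise, then*
$$R(h)\sum_k\tilde h_k\le\sum_k\tilde h_k\bar R_k(h)+\sum_kh_k\bar R_k(\tilde h).$$

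*Proof.* The left side is the sum of $S_{ijl}=h_ih_j\tilde h_l(\delta_j-\delta_i)$ over $i<j$ and all $l$. The first sum on the right contains $S_{ijl}$ with weight $1$ if $i<l<j$, and with weight $1/2$ if $l\in\{i,j\}$.

The second sum runs over $a\le b\le c$ with $a<c$. Its terms are $\tilde h_ah_b\tilde h_c(\delta_c-\delta_a)$, with weight $1$ if $a<b<c$ and weight $1/2$ otherwise. Splitting $\delta_c-\delta_a$ at $\delta_b$ gives
$$\tilde h_ah_b\tilde h_c(\delta_c-\delta_a)\ge\tilde h_ah_bh_c(\delta_c-\delta_b)+h_ah_b\tilde h_c(\delta_b-\delta_a)=S_{bca}+S_{abc},$$
where $S_{iil}=0$. These terms supply $S_{ijl}$ with weight $1$ if $l<i$ or $l>j$, and with weight $1/2$ if $l\in\{i,j\}$. Every $S_{ijl}$ thus receives total weight $1$. □

*Proof of Theorem 3.* The claim follows from (2) if $\varepsilon=0$, and it is trivial if $\varepsilon\ge1/4$. Assume $0<\varepsilon<1/4$.

*Step 1: crossings.* Follow the lines $\theta\mapsto U_k+\theta\delta_k$ for $0<\theta<1$. Almost surely no two coincide and no three meet. A *crossing* is a point $(\theta,z)$ at which the highest line changes, necessarily from some $i$ to some $j$ with $\delta_j>\delta_i$.

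The substitution $(U_i,U_j)=(z-\theta\delta_i,z-\theta\delta_j)$ has Jacobian $\delta_j-\delta_i$. Write $h_k^\theta(z)=h_k(z-\theta\delta_k)$. The expected number of crossings from $i$ to $j$ then has density
$$h_i^\theta(z)\,h_j^\theta(z)\,(\delta_j-\delta_i)\,F^\theta(z).$$
Hence the expected counting measure $\nu$ of all crossings has density $R(h^\theta(z))F^\theta(z)$.

The index of the highest line only increases. So the number of crossings with $i\le k<j$ equals $\mathbf 1\{Y\le k<Y'\}$, and (2) gives
$$\int_0^1\!\!\int_{\mathbb R}\bar R_k(h^\theta(z))F^\theta(z)\,dz\,d\theta\le\varepsilon.\tag{4}$$

*Step 2: quantile lines.* Let $\ell_s(\theta)=(1-\theta)z_s+\theta z_s'$ for $0<s<1$. For $s\ge1$, put $\ell_s=\infty$ and $\lambda_k^-(s)=0$. Every point of the strip $(0,1)\times\mathbb R$ lies on exactly one line $\ell_s$ with $s<1$.

For $s<1$, the number $\ell_s(\theta)-\theta\delta_k$ is a convex combination of $z_s$ and $z_s'-\delta_k$. The value of $\Lambda_k$ there consequently lies in $[\lambda_k^-(s),\lambda_k^+(s)]$. Convexity of $\Lambda_k$ and Lemma 2 give
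$$s\le F^\theta(\ell_s(\theta))\le s+\varepsilon.\tag{5}$$

*Step 3: a weighted count.* For $t>\varepsilon$, define
$$w(\theta,z)=1-\frac{F^\theta(\ell_\varepsilon(\theta))}{F^\theta(z)},\qquad\mathcal I(t)=\int_{\ell_\varepsilon(\theta)<z<\ell_t(\theta)}w\,d\nu.$$
Fix $\theta$ and omit it from the notation. For $y<z$ we have $h(y)\ge h(z)$ and $F(y)\le F(z)$. Also, $\frac{dF}{dy}=F(y)\sum_kh_k(y)$. Multiplying Lemma 3 by $F(y)$ therefore gives
$$R(h(z))\frac{dF}{dy}(y)\le\sum_k\Big[h_k(y)\bar R_k(h(z))F(z)+h_k(z)\bar R_k(h(y))F(y)\Big].$$
Integrate over $\ell_\varepsilon<y<z<\ell_t$. The two terms on the right combine into an integral over a square, and we obtain
$$\int_{\ell_\varepsilon}^{\ell_t}w\,R(h(z))F(z)\,dz\le\sum_k\Big(\int_{\ell_\varepsilon}^{\ell_t}h_k(y)\,dy\Big)\int_{\mathbb R}\bar R_k(h(z))F(z)\,dz.$$
By Step 2, the integral in parentheses is at most $\lambda_k^+(\varepsilon)-\lambda_k^-(t)$, which does not depend on $\theta$. Integrating over $\theta$ and using (4) and Lemma 2 yields
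$$\mathcal I(t)\le\varepsilon\log\frac{2\min(1,t+\varepsilon)}{\varepsilon}.\tag{6}$$

*Step 4: removing the weight.* At a point of $\ell_s$ with $s\ge4\varepsilon$, inequality (5) gives $w\ge1-2\varepsilon/s$. Since $(1-x)(1+2x)\ge1$ for $0\le x\le1/2$,
$$1\le w\Big(1+\frac{4\varepsilon}{s}\Big)=w\Big(1+\int_s^\infty\frac{4\varepsilon}{t^2}\,dt\Big).$$
Integrate against $\nu$, and use (6) with $t+\varepsilon\le5t/4$:
$$\begin{aligned}\nu\{z>\ell_{4\varepsilon}(\theta)\}&\le\mathcal I(1)+\int_{4\varepsilon}^\infty\frac{4\varepsilon}{t^2}\,\mathcal I(t)\,dt\\&\le\varepsilon\log\frac2\varepsilon+\varepsilon\int_4^\infty\frac4{v^2}\log\frac{5v}2\,dv\\&=\varepsilon\Big(\log\frac1\varepsilon+\log20+1\Big)\le\varepsilon\Big(\log\frac1\varepsilon+4\Big).\end{aligned}$$

Finally, let $E$ be the event that some $k$ satisfies both $U_k>z_{4\varepsilon}$ and $U_k+\delta_k>z'_{4\varepsilon}$. By Lemma 2,
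$$P(E^c)=\exp\Big(-\sum_k\lambda_k^-(4\varepsilon)\Big)\le5\varepsilon.$$
On $E$ the highest line stays above $\ell_{4\varepsilon}$, so $Y\ne Y'$ requires a crossing above $\ell_{4\varepsilon}$. Therefore
$$\rho\le5\varepsilon+\nu\{z>\ell_{4\varepsilon}(\theta)\}\le\varepsilon\Big(\log\frac1\varepsilon+9\Big).\qquad\square$$

### B.5 Theorem 4

*Proof.* We compute $\rho$ in a sequential model of the kind studied by Tutz [1991], and then approximate it by probit models.

*Step 1: a sequential model.* Let $s_l=\varepsilon^{l/n}$ for $0\le l\le n$. Set $\kappa_0=\varepsilon$, $\kappa_0'=0$ and
$$\kappa_l=\frac{s_{l-1}-s_l}{s_{l-1}-\varepsilon},\qquad\kappa_l'=\frac{s_{l-1}-s_l}{s_{l-1}}\qquad(1\le l\le n).$$
Take independent uniform variables $V_0,\dots,V_n$ on $[0,1]$. Let $Z$ be the first $l$ with $V_l<\kappa_l$, or $n+1$ if there is none. Define $Z'$ in the same way from $\kappa'$.

For $0\le l\le n$, we have $P(Z>l)=s_l-\varepsilon$ and $P(Z'>l)=s_l$. The two laws thus agree on $1,\dots,n$, and their total variation distance is $\varepsilon$.

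Since $\kappa'\le\kappa$, we have $P(Z'\ne l\mid Z=l)=1-\kappa_l'/\kappa_l$. This equals $1$ for $l=0$ and $\varepsilon/s_{l-1}$ for $1\le l\le n$. Hence
$$P(Z\ne Z')=\varepsilon+\sum_{l=1}^n(s_{l-1}-s_l)\frac{\varepsilon}{s_{l-1}}=\varepsilon+n\varepsilon(1-\varepsilon^{1/n}).\tag{7}$$
As $n\to\infty$, this tends to $\varepsilon(1+\log(1/\varepsilon))$.

*Step 2: approximation.* Move $\kappa_0'$ and $\kappa_n$ slightly into $(0,1)$. This changes the law of $(Z,Z')$ arbitrarily little. Put $\kappa_{n+1}=\kappa_{n+1}'=1/2$.

Form groups $0,\dots,n+1$ of levels with i.i.d. standard Gaussian noise. Group $l$ has $K_l$ levels, and $W_l$ is its largest noise value. Give all levels in the group the score $v_l$ at $x_1$ and $v_l'$ at $x_2$, where
$$P(W_l+v_l>0)=\kappa_l,\qquad P(W_l+v_l'>0)=\kappa_l'.$$
Let $V_l$ be the survival function of $W_l$ evaluated at $W_l$. The two events above are then $\{V_l<\kappa_l\}$ and $\{V_l<\kappa_l'\}$.

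The numbers $-v_l$ and $-v_l'$ are fixed quantiles of $W_l$. By the concentration of Gaussian maxima, $W_l+v_l$ and $W_l+v_l'$ tend to zero in probability as $K_l\to\infty$. For fixed $K_l$, they are almost surely nonzero. We can therefore choose $K_0,K_1,\dots,K_{n+1}$ successively so that, with probability arbitrarily close to one, both sequences $|W_l+v_l|$ and $|W_l+v_l'|$ are strictly decreasing in $l$.

On this event, the winning group at either parent value is the first of $0,\dots,n$ with a positive maximum, or group $n+1$ if there is none. The groups containing $Y$ and $Y'$ are thus $Z$ and $Z'$.

By symmetry, $p$ and $q$ are both constant within each group. Their total variation distance therefore equals that of the two group laws. It follows that the total variation distance can be made arbitrarily close to $\varepsilon$, while $\rho$ is at least (7) minus an arbitrarily small error. Starting from a slightly smaller value of $\varepsilon$ makes the distance at most $\varepsilon$. Taking $n$ large proves the first part.

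For the second part, take $K_l=1$ and $W_l\sim\mathcal N(0,\sigma_l^2)$. The same argument applies with $\sigma_l\to0$ in place of $K_l\to\infty$. □

### B.6 Corollary 1

*Proof.* Let $d=\max\{\rho_0/K,\rho_0^2\}$. If $\delta=0$, then $p=q$. If $\rho\ge\rho_0$, then (2) and Theorem 1 give $\varepsilon\ge d/16$. The test of Chan et al. [2014] is therefore $\rho_0$-reliable with $O(T(K,d))$ samples.

For the lower bound, put $D=78^2$. Suppose that we can sample from distributions $P,Q$ which are either equal or at distance at least $2Dd$. Since $d\le\rho_0\le c_0$, this distance is in the range of Appendix A when $c_0$ is small.

Replace each observation by a uniformly random level with probability $1/2$. This produces samples from distributions $p,q$ with $m_k\ge1/(2K)$ for all $k$. If $P=Q$, they come from a logit model with $\delta=0$.

Otherwise $\varepsilon\ge Dd$. For $r\ge K/2$ we have $(r+1)\varepsilon\ge K\varepsilon/2$, and for $r<K/2$ we have $t_r\ge1/4$. Hence
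$$\Phi(p,q)\ge\tfrac12\min\{K\varepsilon,\sqrt\varepsilon\}\ge\tfrac12\sqrt D\,\rho_0=39\rho_0.$$
By Theorem 2, the samples come from an argmax model with $\rho\ge\rho_0$. A $\rho_0$-reliable test thus decides whether $P=Q$, which requires $\Omega(T(K,2Dd))=\Omega(T(K,d))$ samples.

Logit models satisfy $\varepsilon\le\rho\le2\varepsilon$ and realize every positive pair $p,q$. The same two reductions then give $\Theta(T(K,\rho_0))$. □
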